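\documentclass[12pt]{amsart}
\usepackage{hyperref}
\usepackage{amsmath, amsthm, amssymb}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{nota}[thm]{Notation}
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\tr}{tr}
\newcommand{\id}{\mathrm{id}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\slr}{\mathfrak{sl}_r}

\begin{document}
\begin{abstract}
The confusability graph of a quantum channel is obtained from its confusability multigraph by counting edges. We study when this operation can be reversed, for channels $M_n\to M_k$ of Kraus rank $r$ with $2\le r<n$ and $n/r\le k\le nr$. If $n\ge 8r^3$, then almost every such channel is determined by its confusability graph, among all channels $M_n\to M_k$ and up to a unitary on the output, if and only if $k\le r(n-r)$. Among extreme channels the same threshold holds whenever $n\ge 2r$. At $k=r(n-r)+1$ the graph generically leaves finitely many extreme channels, at least $2^{r^2-2}$ of them on an open set, and for larger $k$ it generically leaves a continuum. We also show that almost every channel on $M_n$ of Kraus rank $2\le r\le n-2$ is, up to an output unitary, the only extreme channel on $M_n$ with its confusability graph. These results are a quantum analogue of Whitney's theorem on line graphs.
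\end{abstract}
\title{Recovering a generic quantum channel from its confusability graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{\textbf{Introduction}}
The confusability graph of a noisy channel records which inputs can produce a common output. For a quantum channel $\Phi:M_n\to M_k$ this graph is an operator system $S_\Phi\subseteq M_n$, and it governs zero-error communication with or without entanglement (\cite{DSW13}). It is usually regarded as a very coarse invariant. Classically it forgets the transition probabilities, and it also forgets which output is responsible for which confusion.

Hossain and Bhattacharya (\cite{HB26}) recently restored the output labels by introducing the quantum confusability multigraph $\tilde S_\Phi$. If $\mathcal K$ is the Kraus space of $\Phi$, then
\[
\tilde S_\Phi\cong\mathcal K^*\otimes\mathcal K,\qquad\text{and counting edges gives}\qquad \mathcal K^*\mathcal K=S_\Phi .
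\]
The multigraph carries the same information as $\mathcal K$, which is the invariant behind zero-error communication with feedback or with no-signalling correlations (\cite{DSW16}, \cite{DW16}). Their construction raises a basic question: how much is actually lost when the edges are counted?

There is a classical model for an answer. Suppose that each input of a classical channel leads to exactly two outputs, and that different inputs lead to different pairs. The inputs are then the edges of a simple graph on the output alphabet, and the confusability graph is its line graph. Whitney's theorem (\cite{Whi32}) says that a connected graph is determined by its line graph, except for the triangle and the three-pointed star. So in this case the labels can be recovered, though the probabilities cannot.

We show that for generic quantum channels the graph can determine everything, including the probabilities, and that this is governed by a sharp threshold. Consider channels $M_n\to M_k$ of Kraus rank $r$, where $2\le r<n$ and $n/r\le k\le nr$. Channels which differ by a unitary on the output have the same graph, and we count them as one. Our main result (theorem \ref{final}) is that, when $n\ge 8r^3$, almost every such channel is the only channel $M_n\to M_k$ with its confusability graph if and only if
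\[
k\le r(n-r).
\]
In this range every quantity invariant under output unitaries, for instance the classical or the quantum capacity, is almost surely a function of the confusability graph.

The lower bound on $n$ is only used to rule out competing channels of higher Kraus rank. It can be relaxed if we compare $\Phi$ with extreme channels. These are exactly the channels whose multigraph has no multiple edges, so they play the role of Whitney's simple graphs. Put $\delta=r(n-r)+1-k$. For all $2\le r<n$ we prove the following.
\begin{enumerate}
\item If $\delta\ge r/(n-r)$, then almost every channel is the only extreme channel with its graph (theorem \ref{recon}). For $n\ge 2r$ the condition is just $k\le r(n-r)$.
\item If $\delta\ge0$, then almost every channel shares its graph with only finitely many extreme channels (theorem \ref{recon}). If $\delta=0$, there are at least $2^{r^2-2}$ of them on a nonempty open set (theorem \ref{border}).
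\item If $\delta<0$, then almost every channel shares its graph with a family of extreme channels depending on $(r^2-1)^2-(nr-k)^2$ real parameters (proposition \ref{continuum}).
\end{enumerate}
For channels from $M_n$ to itself the transition is abrupt. Almost surely, the graph singles out one extreme channel when $2\le r\le n-2$, finitely many when $r=n-1$, and is the complete graph $M_n$ when $r\ge n$. Two questions are left open. We prove finiteness but not uniqueness in the window $1\le\delta<r/(n-r)$, which is empty for $n\ge 2r$. We also exclude competitors of higher Kraus rank only when $n\ge8r^3$, or when $k\le n$ and $nk>32r^2$.

Earlier work on the passage from channels to graphs has mainly concerned existence. Every operator system is a confusability graph (\cite{Dua09}, \cite{CCH11}). Shirokov and Shulman (\cite{SS15}) realize it with the least possible Kraus rank, and Levene, Paulsen and Todorov (\cite{LPT18}) study the least output dimension of a realization. Yashin (\cite{Yas20}) gives conditions for an operator system to be the graph of a given channel, and generic properties of operator systems are studied in \cite{CW22}. We are not aware of an earlier theorem recovering a generic channel from its graph.

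The main step is to show that the tangent space at $S_\Phi$ to the set of all such graphs remembers the factorization $S_\Phi\cong\mathcal K^*\otimes\mathcal K$. The idea of proving generic uniqueness by comparing tangent spaces comes from the theory of tensor decompositions (\cite{CC02}, \cite{CO12}). The many solutions at $\delta=0$ come from a version of the familiar root-flipping ambiguity in Fej\'er--Riesz factorization.

The article is arranged as follows. Section \ref{prelim} translates the problem into one about block Gram matrices. In Section \ref{diff} we compute the differential of edge counting, and in Section \ref{rec} we use it to reconstruct the multigraph. Section \ref{fail} shows that reconstruction fails beyond the threshold. Channels of higher Kraus rank are treated in Section \ref{higher}, which ends with the main theorem.

\section{\textbf{Preliminaries on Multigraphs and Gram Matrices}}\label{prelim}
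\textbf{Convention: Unless otherwise stated, $2\le r<n$, $n/r\le k\le nr$ and $\delta=r(n-r)+1-k$. A subspace of a Hilbert space and the orthogonal projection onto it are denoted by the same letter.}

Let $\Phi(x)=\sum_{i=1}^rE_ixE_i^*$ be a quantum channel with linearly independent Kraus operators $E_i\in M_{k,n}$, so that $\sum_iE_i^*E_i=1$. Its Kraus space is $\mathcal K=\Span\{E_i\}$ and its Kraus rank is $r$. By section 3 of \cite{HB26}, its confusability multigraph and confusability graph are
\begin{align*}
\tilde S_\Phi&=\Span\{vec(E_i^*)\,vec(E_j^*)^*\:|\:i,j\}\subseteq B(\C^n\otimes\overline{\C^k}),\\
S_\Phi&=(\id\otimes\tr)(\tilde S_\Phi)=\Span\{E_i^*E_j\:|\:i,j\}\subseteq M_n,
\end{align*}
where $vec:M_{n,k}\to\C^n\otimes\overline{\C^k}$ is the usual identification. In particular $\tilde S_\Phi$ and $\mathcal K$ determine each other.

By theorem 5 of \cite{Cho75}, $\Phi$ is an extreme point of the set of channels if and only if the $r^2$ products $E_i^*E_j$ are linearly independent. This says that $\id\otimes\tr$ is injective on $\tilde S_\Phi$, which we read as the absence of multiple edges. Hence a channel whose graph has dimension $r^2$ has Kraus rank at least $r$, with equality exactly when it is extreme.

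\begin{defn}
Two channels $\Phi,\Phi':M_n\to M_k$ are \textbf{equivalent} if $\Phi'=U\Phi(\cdot)U^*$ for a unitary $U\in M_k$. A property holds for \textbf{almost every channel of Kraus rank $r$} if it holds almost everywhere for the invariant measure on the Stiefel manifold of tuples $(E_1,\dots,E_r)$ with $\sum_iE_i^*E_i=1$.
\end{defn}

\begin{nota}
We regard an arbitrary tuple in $M_{k,n}^r$ as a matrix $E=(E_1\ \cdots\ E_r):\C^r\otimes\C^n\to\C^k$. Its \textbf{Gram matrix} is
\[
J=E^*E=\sum_{i,j}e_{ij}\otimes J_{ij}\in M_r\otimes M_n,\qquad J_{ij}=E_i^*E_j .
\]
We write $\pi(J)$ for the span of the blocks $J_{ij}$, and $\mathcal R$ for the set of positive semidefinite $J\in M_r\otimes M_n$ of rank $k$ with linearly independent blocks.
\end{nota}

The set $\mathcal R$ is a real manifold of dimension $2knr-k^2$, and $\pi(J)=S_\Phi$ when $J$ is the Gram matrix of $\Phi$. We will repeatedly use the vector
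\[
f=\sum_{i=1}^re_i\otimes e_i\in\C^r\otimes\C^n .
\]
The matrix $ff^*$ is a Gram matrix whose blocks $e_{ij}$ are independent. Since independence fails only on an algebraic set, $E^*E\in\mathcal R$ for Lebesgue almost every $E$.

\begin{rem}\label{transfer}
The map $E\mapsto E^*E$ is a submersion from the matrices of rank $k$ onto the positive semidefinite matrices of rank $k$. So a property which holds outside a lower-dimensional semialgebraic subset of $\mathcal R$ holds for Lebesgue almost every $E$. Suppose that the property is also invariant under $E_i\mapsto E_iC$ for $C\in GL_n$. Then it holds for almost every channel of Kraus rank $r$, by Fubini's theorem and the polar decomposition of the $kr\times n$ matrix obtained by stacking the $E_i$.
\end{rem}

We identify $g\in M_r$ with $g\otimes1\in M_r\otimes M_n$. The algebra $\mathcal A=M_r\otimes M_r^{op}\cong\End(M_r)$ acts on $M_r\otimes M_n$ by
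\[
(g\otimes h)\cdot X=gXh .
\]
If $J$ has independent blocks and $S=\pi(J)$, then $c\mapsto c\cdot J$ is a bijection from $\mathcal A$ onto $M_r(S)=M_r\otimes S$. Writing $\slr$ for the traceless matrices, we have
\begin{equation}\label{split}
\mathcal A=(M_r\otimes1+1\otimes M_r)\oplus(\slr\otimes\slr).
\end{equation}
Let $\mathcal H$ be the set of elements of $\slr\otimes\slr$ fixed by the conjugate-linear involution $g\otimes h\mapsto h^*\otimes g^*$. It is a real space of dimension $(r^2-1)^2$, and its elements map Hermitian matrices to Hermitian matrices. Finally, let
\[
\Gamma=\{g\otimes g^*\:|\:g\in GL_r\}.
\]
This is a closed subgroup of the invertible group $\mathcal A^\times$. It has real dimension $2r^2-1$, and its Lie algebra lies in the first summand of \eqref{split}. It acts freely on the Gram matrices with independent blocks, preserving the rank and $\pi$.

\begin{lem}\label{equiv}
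Let $\Phi,\Phi':M_n\to M_k$ be channels of Kraus rank $r$ with Gram matrices $J,J'$, and suppose that $J$ has independent blocks. Then the following are equivalent:
\begin{enumerate}
\item $\Phi$ and $\Phi'$ are equivalent.
\item The Kraus spaces satisfy $\mathcal K'=U\mathcal K$ for a unitary $U$, that is, the multigraphs agree up to a unitary on the labels.
\item $J'\in\Gamma\cdot J$.
\end{enumerate}
\end{lem}
\begin{proof}
The implications (1)$\Rightarrow$(2)$\Rightarrow$(3) are immediate. If $J'=g^*Jg$, then $E'=UEg$ for a unitary $U$. Both $J$ and $g^*Jg$ have image $1$ under $\tr\otimes\id$, so independence of the blocks gives $gg^*=1$. A unitary recombination of Kraus operators does not change a channel, and (1) follows.
\end{proof}

\begin{lem}\label{slice}
There is a neighbourhood $\mathcal O$ of $0$ in $\mathcal H$, depending only on $r$, with the following property. Let $\Phi$ be a channel with Gram matrix $J\in\mathcal R$. For each $d\in\mathcal O$ such that $J+d\cdot J$ is positive semidefinite of rank $k$, the orbit $\Gamma\cdot(J+d\cdot J)$ contains the Gram matrix of an extreme channel $\Phi_d:M_n\to M_k$ with $S_{\Phi_d}=S_\Phi$. Different $d$ give inequivalent channels.
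\end{lem}
\begin{proof}
For small $d$ the element $1+d$ is invertible, so $J'=J+d\cdot J$ has independent blocks and $\pi(J')=\pi(J)$. Regard $(1+d)^{-1}$ as a map on $M_r$ and write $\tr\circ(1+d)^{-1}=\tr(\rho_d\,\cdot)$. The matrix $\rho_d$ is Hermitian and tends to $1$ as $d\to0$, so it is positive definite for small $d$. Then
\[
(\tr\otimes\id)(\rho_d^{1/2}J'\rho_d^{1/2})=(\tr\otimes\id)(J)=1,
\]
so $\rho_d^{1/2}J'\rho_d^{1/2}$ is the Gram matrix of a channel $\Phi_d$ as required.

By \eqref{split}, the map $d\mapsto\Gamma(1+d)$ into the manifold $\Gamma\backslash\mathcal A^\times$ is an immersion at $0$. It is therefore injective near $0$, and lemma \ref{equiv} gives the last assertion.
\end{proof}

We will use the following standard facts about semialgebraic sets (\cite{BCR98}). Such a set has finitely many connected components. If it has dimension $m$, then outside a semialgebraic subset of smaller dimension it is locally a smooth $m$-dimensional submanifold. If all nonempty fibres of a semialgebraic map have dimension at least $e$, then the dimension of the image is at most that of the domain minus $e$.

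\section{\textbf{The Differential of Edge Counting}}\label{diff}
We view $\pi$ as a smooth map from $\mathcal R$ to the real Grassmannian of self-adjoint $r^2$-dimensional subspaces of $M_n$. Fix $J\in\mathcal R$, let $S=\pi(J)$, and let $Q=\ker J$. The complexified tangent spaces at $J$ and at $S$ are
\[
T_J=\{X\in M_r\otimes M_n\:|\:QXQ=0\}\quad\text{and}\quad\Hom(S,M_n/S).
\]
The complexified differential $d\pi_J$ sends $X$ to the map $J_{ij}\mapsto X_{ij}+S$. We denote its range by $\mathcal T_J$, and we define
\[
\alpha_J:\slr\otimes\slr\to B(Q),\qquad\alpha_J(d)=Q(d\cdot J)Q .
\]

\begin{prop}\label{differential}
Let $J\in\mathcal R$ and $S=\pi(J)$.
\begin{enumerate}
\item $\dim\ker d\pi_J=2r^2-1+\dim\ker\alpha_J$.
\item For a linear map $\phi:S\to M_n$, the induced map $S\to M_n/S$ lies in $\mathcal T_J$ if and only if $Q\,(\id\otimes\phi)(J)\,Q\in\Range(\alpha_J)$.
\end{enumerate}
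\end{prop}
\begin{proof}
Since $QJ=JQ=0$, the map $c\mapsto Q(c\cdot J)Q$ vanishes on the first summand of \eqref{split}, which has dimension $2r^2-1$. As $\ker d\pi_J=T_J\cap M_r(S)$, this proves (1). It also shows that $QM_r(S)Q=\Range(\alpha_J)$. The map induced by $\phi$ lies in $\mathcal T_J$ exactly when $(\id\otimes\phi)(J)\in T_J+M_r(S)$, and (2) follows.
\end{proof}

The basis $\{J_{ij}\}$ identifies $S$ with $\C^r\otimes\C^r$. For a channel, this is the identification of the graph with the multigraph $\mathcal K^*\otimes\mathcal K$. We record it by the algebra of operators on the first tensor factor, and we compare this algebra with an object built from the tangent space alone.

\begin{defn}
For $J\in\mathcal R$ and $S=\pi(J)$, let
\[
\mathcal L_J=\{\Lambda\in\End(S)\:|\:(\id\otimes\Lambda)(J)=gJ\text{ for some }g\in M_r\}.
\]
For a subspace $\mathcal T\subseteq\Hom(S,M_n/S)$, let $\mathcal L(\mathcal T)$ be the set of $\Lambda\in\End(S)$ such that the map $Y\mapsto A\Lambda(Y)+S$ belongs to $\mathcal T$ for every $A\in M_n$. We call $J$ \textbf{regular} if $\alpha_J$ is injective, and \textbf{rigid} if it is regular and $\mathcal L(\mathcal T_J)=\mathcal L_J$.
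\end{defn}

Under the identification above, $\mathcal L_J=M_r\otimes1$. The spaces $\mathcal T_J$ and $\mathcal L_J$ are constant along $\Gamma$-orbits. Together with proposition \ref{differential}(1), this shows that both notions are $\Gamma$-invariant.

\begin{prop}\label{generic}
Each of the following holds for all $J\in\mathcal R$ outside a semialgebraic subset of smaller dimension.
\begin{enumerate}
\item If $\delta\ge0$, then $J$ is regular.
\item If $\delta\ge r/(n-r)$, then $J$ is rigid.
\item If $\delta\le0$, then $\alpha_J$ is surjective.
\end{enumerate}
\end{prop}
\begin{proof}
We first express rigidity as a rank condition. Let $\Lambda\in\End(S)$ and write $(\id\otimes\Lambda)(J)=c\cdot J$ with $c\in\mathcal A$. By proposition \ref{differential}(2), $\Lambda\in\mathcal L(\mathcal T_J)$ if and only if
\begin{equation}\label{test}
Q(1\otimes A)(c\cdot J)Q\in\Range(\alpha_J)\quad\text{for all }A\in M_n .
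\end{equation}
The left hand side vanishes when $c\in M_r\otimes1$. So a regular $J$ is rigid exactly when no nonzero $c\in M_r\otimes\slr$ satisfies \eqref{test}. In other words, $J$ is rigid if and only if the linear map
\[
\beta_J\big(c,(d_{ab})\big)=\Big(Q(1\otimes e_{ab})(c\cdot J)Q-\alpha_J(d_{ab})\Big)_{a,b=1}^n
\]
is injective on $(M_r\otimes\slr)\oplus(\slr\otimes\slr)^{n^2}$.

For $J=E^*E$ we have $Q=1-E^*(EE^*)^{-1}E$. Hence $\alpha_J$ and $\beta_J$ depend rationally on the real and imaginary parts of $E$, and their ranks are maximal outside a proper algebraic set. It is thus enough to find one example for each statement.

We choose a subspace $P\ni f$ of dimension $k$ and take $J=ff^*+\epsilon P$, which lies in $\mathcal R$ for small $\epsilon>0$. Here $Q=P^\perp$ does not depend on $\epsilon$. Injectivity and surjectivity are open conditions, so we may check them at $\epsilon=0$. That is, we may replace $J$ by $ff^*$ in the formulas for $\alpha_J$ and $\beta_J$ while keeping this $Q$. Call the resulting maps $\alpha$ and $\beta$. We have the orthogonal decomposition
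\[
\C^r\otimes\C^n=\C f\oplus F_0\oplus F_1,\qquad F_0=\slr f,\qquad F_1=\C^r\otimes\Span\{e_{r+1},\dots,e_n\},
\]
and $g\mapsto gf$ is an isomorphism from $\slr$ onto $F_0$. Moreover,
\[
\alpha(g\otimes h)=(Qgf)(Qh^*f)^*\qquad\text{and}\qquad\dim Q=r^2-1+\delta .
\]

If $\delta\le0$, take $Q\subseteq F_0$. Then $\alpha$ is onto $B(Q)$, which proves (3).

If $\delta\ge0$, take $Q=F_0\oplus W$, where $W\subseteq F_1$ has dimension $\delta$. Then $\alpha$ is injective with range $B(F_0)$, which proves (1).

Now suppose that $\delta(n-r)\ge r$. Split the standard basis of $\C^r$ into at most $\delta$ groups, each of size at most $n-r$. For a group $e_{i_1},\dots,e_{i_m}$, form the vector $\sum_{l=1}^me_{i_l}\otimes e_{r+l}\in F_1$, and choose $W$ to contain all these vectors. Then
\begin{equation}\label{support}
\xi\otimes\C^n\perp W\quad\text{implies}\quad\xi=0 .
\end{equation}
\textbf{Claim:} The map $\beta$ is injective.\\
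\textbf{Proof of claim:} As $\alpha$ is injective, we need only show that \eqref{test}, with $ff^*$ in place of $J$, forces $c\in M_r\otimes\slr$ to vanish. Write $c=\sum_\nu g_\nu\otimes h_\nu$, where $\{h_\nu\}$ is a basis of $\slr$. The condition reads
\[
\sum_\nu\big(Q(g_\nu\otimes A)f\big)(h_\nu^*f)^*\in B(F_0)\quad\text{for all }A\in M_n .
\]
The vectors $h_\nu^*f$ are independent, so $(g_\nu\otimes A)f\perp W$ for all $\nu$ and $A$. As $A$ varies, $(g_\nu\otimes A)f=\sum_ig_\nu e_i\otimes Ae_i$ runs through $\Range(g_\nu)\otimes\C^n$. By \eqref{support}, every $g_\nu$ is zero. This proves the claim and (2).
\end{proof}

\section{\textbf{Reconstruction of the Multigraph}}\label{rec}
We first check that the algebra $\mathcal L_J$ is a complete record of the multigraph.

\begin{lem}\label{normalizer}
Let $J,J'\in\mathcal R$ satisfy $\pi(J)=\pi(J')$ and $\mathcal L_J=\mathcal L_{J'}$. Then $J'\in\Gamma\cdot J$.
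\end{lem}
\begin{proof}
Let $L$ be the invertible map on $S=\pi(J)$ with $L(J_{ij})=J'_{ij}$. Then $L\mathcal L_JL^{-1}=\mathcal L_{J'}=\mathcal L_J$. Identify $S$ with $\C^r\otimes\C^r$ using the blocks of $J$, so that $L$ normalizes $M_r\otimes1$. Every automorphism of $M_r$ is inner, and the commutant of $M_r\otimes1$ is $1\otimes M_r$. Hence $L$ is a tensor product of two invertible matrices, which means that $J'=gJh$ with $g,h\in GL_r$.

Taking adjoints and using the independence of the blocks, we get $g\otimes h=h^*\otimes g^*$. Therefore $h=\lambda g^*$ with $\lambda$ real. As $J$ and $J'$ are both positive, $\lambda>0$.
\end{proof}

\begin{thm}\label{recon}
Let $2\le r<n$ and $n/r\le k\le r(n-r)+1$. For almost every channel $\Phi:M_n\to M_k$ of Kraus rank $r$, the following hold.
\begin{enumerate}
\item Up to equivalence, only finitely many extreme channels $M_n\to M_k$ have confusability graph $S_\Phi$.
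\item If $k\le r(n-r)+1-r/(n-r)$, then every extreme channel $M_n\to M_k$ with confusability graph $S_\Phi$ is equivalent to $\Phi$.
\end{enumerate}
In particular, the conclusion of (2) holds whenever $n\ge2r$ and $k\le r(n-r)$.
\end{thm}
\begin{proof}
Let $\mathcal R^\circ$ be the set of regular points of $\mathcal R$ in case (1), and the set of rigid points in case (2). It is open, semialgebraic and $\Gamma$-invariant. By proposition \ref{differential}(1), $\pi$ has constant rank
\[
m=\dim\mathcal R-(2r^2-1)
\]
on $\mathcal R^\circ$. Hence $\mathcal X=\pi(\mathcal R^\circ)$ is a semialgebraic set of dimension $m$.

Let $\mathcal B$ be the set of positive semidefinite matrices of rank at most $k$, with independent blocks, which do not belong to $\mathcal R^\circ$. By proposition \ref{generic}, $\dim\mathcal B<\dim\mathcal R$. The group $\Gamma$ acts freely on $\mathcal B$ and preserves the fibres of $\pi$, so $\dim\pi(\mathcal B)<m$. Let $\mathcal Y$ be the union of $\pi(\mathcal B)$ with a semialgebraic set of dimension less than $m$ outside which $\mathcal X$ is locally a smooth $m$-dimensional submanifold. Since $\pi$ has rank $m$ on $\mathcal R^\circ$, the set $\pi^{-1}(\mathcal Y)\cap\mathcal R^\circ$ has smaller dimension than $\mathcal R$.

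Fix $J\in\mathcal R^\circ$ with $S=\pi(J)\notin\mathcal Y$. Let $\mathcal F$ be the set of all positive semidefinite $J'\in M_r\otimes M_n$ of rank at most $k$ with $\pi(J')=S$. The blocks of such a $J'$ are independent, because they span a space of dimension $r^2$. As $S\notin\pi(\mathcal B)$, we have $\mathcal F\subseteq\mathcal R^\circ$.

By the constant rank theorem, $\mathcal F$ is a manifold of dimension $2r^2-1$, so every $\Gamma$-orbit is open in it. Being semialgebraic, $\mathcal F$ has finitely many connected components. It therefore consists of finitely many orbits.

In case (2), let $J'\in\mathcal F$. Near both $J$ and $J'$, the map $\pi$ has rank $m$ and takes values in $\mathcal X$, which is an $m$-dimensional manifold near $S$. Hence $\mathcal T_J$ and $\mathcal T_{J'}$ both equal the complexified tangent space of $\mathcal X$ at $S$. As both points are rigid,
\[
\mathcal L_J=\mathcal L(\mathcal T_J)=\mathcal L(\mathcal T_{J'})=\mathcal L_{J'} .
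\]
By lemma \ref{normalizer}, $\mathcal F$ is a single orbit.

The number of orbits in $\mathcal F$ does not change under $E_i\mapsto E_iC$. By remark \ref{transfer}, these conclusions hold for the Gram matrix of almost every channel. An extreme channel $M_n\to M_k$ with graph $S$ has Kraus rank $r$, so its Gram matrix lies in $\mathcal F$. Lemma \ref{equiv} completes the proof.
\end{proof}

\begin{rem}
Trace preservation was used only in the last paragraph. So, under the hypothesis of (2), the multigraph of almost every completely positive map of Kraus rank $r$ is determined by its underlying single-edged graph, among such multigraphs and up to a unitary on the labels. By section 5 of \cite{HB26}, these multigraphs are the symmetric decomposable multi-relations of dimension $r^2$.
\end{rem}

\begin{rem}
An exceptional set is unavoidable. For a non-scalar unitary $U\in M_n$, the channels $x\mapsto px+(1-p)UxU^*$ with $0<p<1$ all have the same graph. Infinitely many of them are inequivalent, since the Hilbert--Schmidt norm of the Choi matrix is an invariant whose square is a non-constant quadratic function of $p$.
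\end{rem}

\section{\textbf{Failure of Reconstruction Beyond the Threshold}}\label{fail}
When $\delta<0$, counting edges loses a positive number of parameters.

\begin{prop}\label{continuum}
Let $2\le r<n$ and $r(n-r)+1<k\le nr$. Almost every channel $M_n\to M_k$ of Kraus rank $r$ belongs to a family of pairwise inequivalent extreme channels with a common confusability graph, parametrized by a manifold of dimension $(r^2-1)^2-(nr-k)^2>0$.
\end{prop}
\begin{proof}
Surjectivity of $\alpha_J$ means that $T_J+M_r(S)=M_r\otimes M_n$, which is invariant under $E_i\mapsto E_iC$. By proposition \ref{generic}(3) and remark \ref{transfer}, it holds for almost every channel. Then $\alpha_J$ maps $\mathcal H$ onto the Hermitian operators on $Q$. So the map $d\mapsto J+d\cdot J$ on $\mathcal H$ is transversal at $0$ to $\mathcal R$, which has codimension $(nr-k)^2$ among Hermitian matrices. Near $0$, the preimage of $\mathcal R$ is a manifold of the stated dimension, and lemma \ref{slice} applies.
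\end{proof}

At $\delta=0$ a parameter count gives no information about uniqueness. We settle this case by constructing a point at which the problem becomes the factorization of a polynomial.

\begin{thm}\label{border}
Let $2\le r<n$ and $k=r(n-r)+1$. There is a nonempty open set of channels $\Phi:M_n\to M_k$ of Kraus rank $r$ for which at least $2^{r^2-2}$ pairwise inequivalent extreme channels $M_n\to M_k$ have confusability graph $S_\Phi$.
\end{thm}
\begin{proof}
Put $D=r^2-1$. We regard a vector $x\in\C^r\otimes\C^n$ as an $r\times n$ array, and encode the first $r+1$ entries of its $i$th row by the polynomial $x_i(z)=\sum_{j=1}^{r+1}x_{ij}z^{j-1}$. Define
\[
\varpi(x)=\sum_{i=1}^{r-1}z^{(r+1)(i-1)}\big(x_{i+1}(z)-zx_i(z)\big),
\]
which is a polynomial of degree at most $D$. Let $v=\sum_{i=1}^re_i\otimes e_{i+1}$. Then
\begin{equation}\label{shift}
\varpi(gv)=z\,\varpi(gf)\quad\text{for all }g\in M_r .
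\end{equation}
For $x=gf$, each $x_i$ has degree at most $r-1$, so the summands of $\varpi(x)$ involve disjoint sets of powers of $z$. Thus $\varpi(gf)=0$ exactly when $x_{i+1}=zx_i$ for all $i$, that is, when $g$ is a scalar. It follows that $g\mapsto\varpi(gf)$ is an isomorphism from $\slr$ onto the polynomials of degree at most $D-1$.

By \eqref{shift}, $\varpi$ maps onto the polynomials of degree at most $D$. Its kernel $P$ therefore has dimension $nr-r^2=k-1$. It contains $f$, $v$ and $\C^r\otimes e_j$ for all $j>r+1$. We use $\varpi$ to identify $Q=P^\perp$ with the polynomials of degree at most $D$. We also identify the rank one operator $u_1u_2^*\in B(Q)$ with the polynomial $u_1(z)\overline{u_2}(w)$, where the bar conjugates the coefficients.

Let $\Xi=ff^*+vv^*$ and $\alpha(d)=Q(d\cdot\Xi)Q$. For $g,h\in\slr$, equation \eqref{shift} gives
\[
\alpha(g\otimes h)=(1+zw)\,\varpi(gf)(z)\,\overline{\varpi(h^*f)}(w).
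\]
So $\alpha$ is injective, and its range is the kernel of the substitution $w=-1/z$. Let $\mathcal N$ be the manifold of positive rank one operators on $Q$. It has dimension $2D+1$. Together with $\dim\mathcal H=D^2$, this adds up to the dimension $(D+1)^2$ of the Hermitian operators on $Q$. Put $u_0(z)=\prod_{l=1}^D(z-l)$.

\noindent\textbf{Claim:} The affine map $d\mapsto u_0u_0^*+\alpha(d)$ on $\mathcal H$ meets $\mathcal N$ transversally at $2^{D-1}$ distinct points.\\
\textbf{Proof of claim:} Write $u^\dagger(z)=\overline u(-1/z)$. The operator $uu^*$ lies in the range of the affine map if and only if $uu^\dagger=u_0u_0^\dagger$. For real $\lambda\ne0$, a factor $z-\lambda$ of $u$ contributes $(z-\lambda)(-1/z-\lambda)$ to $uu^\dagger$. Replacing $\lambda$ by $-1/\lambda$ multiplies this contribution by $-1/\lambda^2$. So we may make this replacement for any even number of roots of $u_0$, and then rescale, without changing $uu^\dagger$. This gives $2^{D-1}$ pairwise non-proportional solutions $u$.

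For each of them, $u$ and $z^Du^\dagger$ are coprime polynomials of degree $D$. Suppose that a tangent vector $\dot uu^*+u\dot u^*$ to $\mathcal N$ lies in the range of $\alpha$. Then $\dot uu^\dagger+u\dot u^\dagger=0$, so $u$ divides $\dot u$. Hence $\dot u=\tau u$ with $\tau+\overline\tau=0$, and the tangent vector is zero. As the dimensions are complementary, the intersection is transversal. This proves the claim.

Transversal intersections persist under $C^1$-small perturbations. We use this three times.

First, fix a small $\epsilon>0$ and let $J_0=\Xi+\epsilon P$. The claim remains true with $\alpha$ replaced by $\alpha_0(d)=Q(d\cdot J_0)Q$. The matrix $J_0$ is positive with range $P$. Its blocks are independent, because the blocks $e_{ij}+e_{i+1,j+1}$ of $\Xi$ are. Also, $(\tr\otimes\id)(J_0)$ is invertible, in view of the vectors contained in $P$.

Second, let $J_t=J_0+tu_0u_0^*$, which lies in $\mathcal R$ for small $t>0$. With respect to the decomposition $P\oplus Q$, the Schur complement of the $P$-corner of $J_t+t\,d\cdot J_t$ equals $t\,\Sigma(t,d)$. Here $\Sigma$ is smooth near $t=0$, and
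\[
\Sigma(0,d)=u_0u_0^*+\alpha_0(d).
\]
Fix $t>0$ small enough. Then $\Sigma(t,\cdot)$ meets $\mathcal N$ transversally at $2^{D-1}$ distinct points $d$, each satisfying $td\in\mathcal O$. At these points the $P$-corner is positive definite and the Schur complement is positive of rank one. Hence $J_t+t\,d\cdot J_t$ is positive semidefinite of rank $k$.

Third, the same remains true when $J_t$ is replaced by any $J$ in a small neighbourhood of $J_t$ in $\mathcal R$. So for each such $J$, there are $2^{D-1}$ elements $d'\in\mathcal O$ for which $J+d'\cdot J$ is positive semidefinite of rank $k$. This property is invariant under $E_i\mapsto E_iC$. The normalization with $C=(\sum_iE_i^*E_i)^{-1/2}$ is an open map to the Stiefel manifold, so the property holds on a nonempty open set of channels. Lemma \ref{slice} now proves the theorem, since $D-1=r^2-2$.
\end{proof}

\section{\textbf{Competitors of Higher Kraus Rank}}\label{higher}
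A channel with multiple edges could have more than $r$ Kraus operators and still have the graph $S_\Phi$. Its Gram matrix would be $(L\otimes\id)(J)$ for a linear map $L:M_r\to M_{r'}$ with $r'>r$. We exclude this by showing that, for generic $J$, such a map $L$ cannot increase ranks. In the next two lemmas, dimensions are complex.

\begin{lem}\label{product}
Let $0\le\kappa\le\ell\le n$. The set of pairs $(X,Y)\in M_{n,\ell}\times M_{\ell,n}$ with $\rank XY\le\ell-\kappa$ has codimension at least $\kappa(n-\ell)+\kappa^2/2$.
\end{lem}
\begin{proof}
If $\rank X=\ell-a$ and $\rank Y=\ell-b$, then $\rank XY\ge\ell-a-b$. So on our set $a+b\ge\kappa$. The pairs with given $a$ and $b$ form a set of codimension $a(n-\ell+a)+b(n-\ell+b)$, and the bound follows.
\end{proof}

\begin{lem}\label{preserver}
Let $1\le j\le r$, $\ell=\lfloor k/j\rfloor$ and $\kappa=\ell-\lfloor k/(j+1)\rfloor$. Suppose that $\ell\le n$ and
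\begin{equation}\label{count}
\kappa(n-\ell)+\kappa^2/2>(j+1)^2r^2 .
\end{equation}
Then the Gram matrix $J$ of almost every channel of Kraus rank $r$ has the following property. If $r'\ge1$ and $L:M_r\to M_{r'}$ is linear with $\rank(L\otimes\id)(J)\le k$, then $L$ maps matrices of rank at most $j$ to matrices of rank at most $j$.
\end{lem}
\begin{proof}
Let $\mathcal U$ be the set of linear maps $L:M_r\to M_{j+1}$ such that $L(\phi)$ is invertible for some $\phi$ of rank at most $j$. It is Zariski open in a space of dimension $(j+1)^2r^2$. If the property fails for $J$, then multiplying the offending map on both sides by suitable rectangular matrices produces $L\in\mathcal U$ with $\rank(L\otimes\id)(J)\le k$. For $L\in\mathcal U$, let
\[
Z_L=\{(G,E)\in M_{nr,k}\times M_{k,nr}\:|\:\rank(L\otimes\id)(GE)\le k\}.
\]
\textbf{Claim:} The codimension of $Z_L$ is at least $\kappa(n-\ell)+\kappa^2/2$.\\
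\textbf{Proof of claim:} Choose $\phi=\gamma\eta$ with $\gamma\in M_{r,j}$, $\eta\in M_{j,r}$ and $L(\phi)$ invertible. Consider the linear subspace of pairs
\[
G=\begin{pmatrix}\gamma\otimes X&0\end{pmatrix},\qquad E=\begin{pmatrix}\eta\otimes Y\\0\end{pmatrix},\qquad (X,Y)\in M_{n,\ell}\times M_{\ell,n},
\]
where we have added $k-j\ell$ zero columns and rows. On this subspace, $(L\otimes\id)(GE)=L(\phi)\otimes XY$ has rank $(j+1)\rank XY$. So $Z_L$ meets the subspace in the set of lemma \ref{product}. Every irreducible component of $Z_L$ is a cone, and hence meets the subspace at the origin. By the affine dimension theorem (proposition I.7.1 of \cite{Har77}), its codimension is at least the codimension of that set inside the subspace. This proves the claim.

By the claim and \eqref{count}, the union of the sets $Z_L$ over $L\in\mathcal U$ is a constructible set of positive codimension. A nonzero polynomial in $(G,E)$ therefore vanishes on it. Such a polynomial cannot vanish identically on the real form $G=E^*$. So the property holds for Lebesgue almost every $E$. It is invariant under $E_i\mapsto E_iC$, and remark \ref{transfer} applies.
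\end{proof}

\begin{prop}\label{kraus}
Suppose that either $n\ge8r^3$, or $k\le n$ and $nk>32r^2$. For almost every channel $\Phi:M_n\to M_k$ of Kraus rank $r$, every channel $M_n\to M_k$ with confusability graph $S_\Phi$ is extreme.
\end{prop}
\begin{proof}
We first verify \eqref{count} with $j=1$ or with $j=r$.

Suppose that $k\le n$. Then $nk>32r^2$ under either hypothesis, because $n\ge8r^3$ and $k\ge n/r$ give $nk\ge64r^5$. Take $j=1$, so that $\ell=k$ and $\kappa\ge k/2$. The left hand side of \eqref{count} is at least
\[
\frac{k(n-k)}2+\frac{k^2}8\ge\frac{nk}8>4r^2 .
\]

Suppose that $k>n\ge8r^3$, and take $j=r$. Then $\ell\le n$ and $\kappa>k/(r(r+1))-1$. As $r+1\le3r/2$, the right hand side of \eqref{count} is at most $9r^4/4$. If $\ell\le n/2$, then $\kappa>16r/3-1\ge4r$, and so $\kappa(n-\ell)\ge16r^4$. If $\ell>n/2$, then $k>rn/2$, and so
\[
\kappa>\frac{n}{2(r+1)}-1\ge\frac{8r^2}3-1>\frac{12r^2}5 .
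\]
In this case $\kappa^2/2>9r^4/4$.

Now let the Gram matrix $J\in\mathcal R$ of $\Phi$ have the property of lemma \ref{preserver}. Let $\Phi':M_n\to M_k$ be a channel with $S_{\Phi'}=S_\Phi$, and let $J'\in M_{r'}\otimes M_n$ be the Gram matrix of a linearly independent set of Kraus operators of $\Phi'$. Since the blocks of $J'$ lie in $\pi(J)$, we have $J'=(L\otimes\id)(J)$ for a linear map $L:M_r\to M_{r'}$. Also $\rank J'\le k$.

Put $\phi=(\id\otimes\tr)(J)\in M_r$. Then $L(\phi)=(\id\otimes\tr)(J')$ is the matrix of Hilbert--Schmidt inner products of the Kraus operators of $\Phi'$, so it has rank $r'$. If $j=r$, the lemma gives $r'\le r$ directly. If $j=1$, write $\phi$ as a sum of at most $r$ matrices of rank one and apply the lemma to each of them; again $r'\le r$. Since $\dim S_{\Phi'}=r^2$, it follows that $r'=r$ and that $\Phi'$ is extreme.
\end{proof}

Combining the last three sections, we obtain the main result.

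\begin{thm}\label{final}
Let $2\le r<n$ and $n/r\le k\le nr$. Suppose that either $n\ge8r^3$, or $k\le n$ and $nk>32r^2$. Then the following are equivalent:
\begin{enumerate}
\item $k\le r(n-r)$.
\item For almost every channel $\Phi:M_n\to M_k$ of Kraus rank $r$, every channel $\Phi':M_n\to M_k$ with $S_{\Phi'}=S_\Phi$ has the form $\Phi'=U\Phi(\cdot)U^*$ for a unitary $U$.
\end{enumerate}
If $\Phi'$ is required to be extreme, the equivalence holds under the sole additional assumption $n\ge2r$.
\end{thm}
\begin{proof}
If $k>r(n-r)$, then (2) fails, even for extreme $\Phi'$, by theorem \ref{border} and proposition \ref{continuum}. If $k\le r(n-r)$ and $n\ge2r$, then (2) holds for extreme $\Phi'$ by theorem \ref{recon}. Each of the two hypotheses of the theorem implies $n\ge2r$. Under either of them, proposition \ref{kraus} shows that for almost every $\Phi$ the channel $\Phi'$ is automatically extreme.
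\end{proof}

\begin{rem}
A channel into a smaller matrix algebra can be regarded as a channel into $M_k$ whose Gram matrix has rank less than $k$. So when (2) holds for all $\Phi'$, the least output dimension realizing $S_\Phi$, which is the quantum complexity of \cite{LPT18}, is almost surely $k$. Up to equivalence, $\Phi$ is the only channel attaining it.
\end{rem}

We end by working out the most familiar special case.

\noindent\textbf{The case $k=n$:} Here $\delta=(r-1)(n-r-1)$, and there are three regimes.
\begin{enumerate}
\item If $2\le r\le n-2$, then $\delta(n-r)\ge2(r-1)\ge r$. By theorem \ref{recon}, almost every channel on $M_n$ of Kraus rank $r$ is, up to equivalence, the only extreme channel on $M_n$ with its graph. If $n\ge6r$, then by theorem \ref{final} it is the only such channel of any kind.
\item If $r=n-1\ge2$, then $\delta=0$. The graph almost surely leaves finitely many extreme channels, and at least $2^{r^2-2}$ on a nonempty open set.
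\item If $n\le r\le n^2$, which lies outside our standing convention, then $S_\Phi=M_n$ almost surely. Indeed, this condition fails only on an algebraic set of tuples, and it holds for any tuple beginning with $e_{11},\dots,e_{1n}$. The graph then almost surely carries no information about the multigraph.
\end{enumerate}

\end{document}
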